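# The Exact Law of the FuSSO and Its Sparsistency Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact finite-sample law of the FuSSO, the Group-LASSO for functional covariates, when the covariates and the response are jointly Gaussian. If the number $N$ of subjects is randomized by a fluctuation of order $\sqrt N$, the estimate has the same law as the solution of a convex problem built from the population risk and a single subject. This holds for every covariance, in finite or infinite dimension, and for every continuous, coercive, convex penalty. For penalized least squares, it turns the convex Gaussian min-max theorem from an inequality between optimal values into an identity between minimizers. At a fixed sample size it yields a dimension-free comparison of the probabilities of arbitrary events. We deduce a necessary and sufficient condition for sparsistency. For independent covariates we obtain the sharp sample-size threshold, which can be far below the number of active coefficients.

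## 1 Introduction

Many data sets record, for each subject, thousands of functions and one real response. A brain image with a diffusion profile in every voxel is an example. The FuSSO of Oliva, Póczos, Verstynen, Singh, Schneider, Yeh and Tseng [20] expands each noisily observed function in $M$ basis functions and applies the Group-LASSO [27] to the coefficients. The main question about it is when it is *sparsistent*, meaning that it selects exactly the relevant functions with probability tending to one.

The usual proof of sparsistency inverts the Gram matrix of the relevant covariates, and functional data do not allow this. In [20], the Sobolev assumption sends the $M$th diagonal entry of that matrix to zero as $M$ grows. The eigenvalue assumption made there therefore keeps $M$ bounded, while the truncation condition needs $M\to\infty$. Moreover, once the active coefficients outnumber the subjects, the matrix is singular.

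We avoid the Gram matrix by computing the law of the estimate. Let $(X,Y)$ be the data of one subject and let $R(\beta)=\mathbb E(Y-\langle X,\beta\rangle)^2$. For Gaussian data, we show that the substitution

$$\Big(\sum_{i=1}^N\big(Y_i-\langle X^{(i)},\beta\rangle\big)^2\Big)^{1/2}\ \longrightarrow\ \Big(b\sqrt{R(\beta)}+Y-\langle X,\beta\rangle\Big)_+$$

leaves the law of the minimizer unchanged, provided $N$ is drawn from a universal distribution concentrated near $b^2$.

This identity is Theorem 1. Theorem 2 removes the randomization: unless the fit nearly interpolates, an event has vanishing probability in one problem exactly when it does in the other. Theorem 3 characterizes sparsistency of the FuSSO under arbitrary dependence among the functions. Theorem 4 gives the threshold for independent functions, with its sharp constant.

## 2 Related Work

Wainwright [26] found the threshold $2s\log(p-s)$ for signed support recovery by the LASSO with $s$ of $p$ standard Gaussian covariates active. Obozinski, Wainwright and Jordan [19] treated multivariate responses. Both invert the active Gram matrix, a requirement that Poon and Peyré [21] weaken for the Group-LASSO. For infinite-dimensional groups, Bach [4] studied consistency with $p$ fixed, and Guo, Li and Hsing [15] gave sufficient conditions for a functional elastic net with $p$ growing. Neither locates a sample-size threshold. Roche [22] showed that restricted eigenvalue conditions fail in infinite dimension.

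The single-subject problem is known. It is the auxiliary problem of Gordon's comparison [14], as developed by Stojnic [23] and by Thrampoulidis, Oymak and Hassibi [24] into the convex Gaussian min-max theorem. That theorem compares optimal values, so it locates a minimizer only up to changes that noticeably affect the objective. The support can change at negligible cost. Accordingly, the distributional theory of convex estimators [5, 6, 10, 17] mostly describes Lipschitz functionals, empirical distributions or single coordinates, approximately and under conditions on the covariance. Exact recovery has needed separate arguments, such as the leave-one-out analysis of Hu and Lu [16].

Exact formulas are available in conic geometry, where intrinsic volumes give the probability of noiseless recovery [2] and the law of the rank of a random semidefinite program [1]. These are the closest precedents for Theorem 1. Our proof borrows two devices. One is to obtain a density by changing variables in the optimality condition [25, 28], as in the Kac–Rice approach to empirical risk minimization [3]. The other is that a Poisson number of rows simplifies expected determinants [11]. To our knowledge, the identity and the comparison below are new even for the LASSO.

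## 3 Model

Each subject has functions $f_1,\dots,f_p$ and a response

$$Y=\sum_{j\in S}\langle f_j,g_j\rangle+\epsilon,\qquad s=|S|.$$

Each $f_j$ is observed with noise at $n$ grid points, and $X_j\in\mathbb R^M$ collects its first $M$ empirical Fourier coefficients. We also allow complete observation, with $X_j=f_j\in L_2[0,1]$. In both cases $X=(X_1,\dots,X_p)$ lies in a separable Hilbert space $\mathbb H$. The data are independent copies $(X^{(i)},Y_i)$ of $(X,Y)$.

Write $\sigma^2=\inf R$, $\sigma_Y^2=R(0)$ and $\Omega(\beta)=\sum_j\|\beta_j\|$. Measurement noise, quadrature error and truncation are all accounted for in $R$. For $N\ge0$ and $b>0$, let

$$h_N(\beta)=\Big(\sum_{i=1}^N\big(Y_i-\langle X^{(i)},\beta\rangle\big)^2\Big)^{1/2},\qquad \tilde h_b(\beta)=b\sqrt{R(\beta)}+Y-\langle X,\beta\rangle .$$

For $h=h_N$ or $h=\tilde h_b$, we consider

$$\min_{\beta\in\mathbb H}\ \ell(h(\beta))+F(\beta).\tag{1}$$

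Two choices matter most.

- The **FuSSO** has $\ell(t)=t_+^2/(2b^2)$ and $F=\lambda\Omega$, where $b^2$ is the nominal sample size.
- The **scaled FuSSO** has $\ell(t)=t_+$ and $F=\kappa\Omega$, as in [8]. When its residual is nonzero, it solves the FuSSO problem at $\lambda=\kappa h_N(\hat\beta)/b^2$.

The *output* of (1) is the triple $T=(\beta,r,u)$, where $\beta$ is the minimizer of least norm,

$$r=h(\beta)_+,\qquad u=-\nabla\big(\tfrac12h_+^2\big)(\beta).$$

Write $\hat T_N$ for the output with $h_N$, and $\tilde T_b$ for the output with $\tilde h_b$. In $\hat T_N$, $r$ is the norm of the residuals and $u$ is the sum of the covariates weighted by the residuals. The selected sets $\{j:\beta_j\ne0\}$ are $\hat S$ and $\tilde S$. Put

$$x(T)=b\,r/\sqrt{R(\beta)}.$$

Finally, we define the random sample size $\mathsf N$, independently of the data. Draw $Z\sim\mathcal N(0,1)$. If $b+Z\le0$, set $\mathsf N=0$. Otherwise set

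$$\mathsf N=1+\mathrm{Poisson}\big(b(b+Z)\big).$$

Thus $\mathsf N=b^2+O_P(b)$ as $b\to\infty$. Let $q_b(N)=\mathbb P(\mathsf N=N)$. We write $\mathrm{po}(m;x)$ for the probability that a Poisson variable of mean $x\ge0$ equals $m\in\mathbb Z$. The standard normal distribution function is $\Phi$, and the standard normal density on $\mathbb R^d$ is $\phi_d$.

**Extensions.** Theorems 1 and 2 use neither the basis nor the group structure. They also cover the Group-LASSO on raw grid values, any common irregular grid, multidimensional domains, the LASSO, and nuclear-norm regression.

## 4 Theory

We first compute the densities of the two minimizers in a smooth, finite-dimensional problem and match them term by term. An identity between measures survives weak limits. It therefore extends to nonsmooth penalties, to infinite dimension, and to discontinuous events such as $\hat S=S$.

### 4.1 Assumptions

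Throughout we assume the following.

**(A)** The pair $(X,Y)$ is centered and jointly Gaussian, with $\sigma>0$. The function $\ell:\mathbb R\to[0,\infty)$ is convex and constant on $(-\infty,0]$, hence nondecreasing. The penalty $F:\mathbb H\to[0,\infty)$ is convex and continuous, with bounded sublevel sets.

So our functions are random and Gaussian, whereas those of [20] are fixed.

At a fixed sample size $N\ge1$ we take $b=\sqrt N$, drop the subscripts, and put

$$\varrho(T)=\frac{x(T)}N=\frac{r}{\sqrt{NR(\beta)}}.$$

Write $\hat\varrho=\varrho(\hat T)$ and $\tilde\varrho=\varrho(\tilde T)$. Then $\hat\varrho^{\,2}$ is the ratio of training error to test error.

In asymptotic statements $N\to\infty$, and every other quantity may vary with $N$. We use one further condition, which says that the single-subject fit does not nearly interpolate.

**(NI)** For some fixed $\delta>0$, $\mathbb P(\tilde\varrho\le\delta)\to0$.

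Theorem 3 and Section 5 verify (NI).

### 4.2 The Exact Law

**Theorem 1.** For each $b>0$ there is a random integer $K\ge0$, defined jointly with $\tilde T_b$, such that for all $N\ge0$ and all Borel $\Psi\ge0$,

$$q_b(N)\,\mathbb E\,\Psi(\hat T_N)=\mathbb E\Big[\Psi(\tilde T_b)\ \mathrm{po}\big(N-K;\,x(\tilde T_b)\big)\Big].\tag{2}$$

In particular, summing over $N$ shows that **$\hat T_{\mathsf N}$ and $\tilde T_b$ have the same law.**

**Theorem 2.** Fix $N\ge1$ and $b=\sqrt N$.

(a) For every Borel $\Psi\ge0$, $\ \mathbb E\big[\Psi(\hat T)\,\hat\varrho^{\,1/2}\big]\le2\,\mathbb E\,\Psi(\tilde T)$.

(b) For every Borel set $E$ and every $\delta\in(0,1]$,

$$\mathbb P(\hat T\in E)\le\frac{2\,\mathbb P(\tilde T\in E)+12\sqrt{\mathbb P(\tilde\varrho\le\delta)}}{\sqrt\delta}.$$

(c) Under (NI), for any Borel sets $E_N$, we have $\mathbb P(\hat T\in E_N)\to0$ if and only if $\mathbb P(\tilde T\in E_N)\to0$.

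#### 4.2.1 Lemmata

All lemmas are proved in the Supplemental Materials. Let $m_N=\int_0^\infty a^{N-1}\phi_1(a)\,da$.

**Lemma 1.** Let $G$ be an $N\times d$ standard Gaussian matrix with $N\ge1$, and let $H(w)=\|Gw\|$. Fix $w\ne0$, and put $e=w/\|w\|$, $P=I-ee^T$, $v=\nabla H(w)$ and $a=\langle v,e\rangle$. Then $v$ has density $\phi_d(v)\,a^{N-1}1\{a>0\}/m_N$, and

$$\nabla^2H(w)=\frac1{a\|w\|}\sum_{i=1}^{N-1}\xi_i\xi_i^T,$$

where the $\xi_i$ are i.i.d. $\mathcal N(0,P)$ and independent of $v$.

**Lemma 2.** Let $A\succ0$ and $Q\succeq0$, and write $\det(A+tQ)=\sum_k\gamma_kt^k$. Then $\gamma_k\ge0$. For i.i.d. $\xi_i\sim\mathcal N(0,Q)$,

$$\mathbb E\det\Big(A+t\sum_{i=1}^m\xi_i\xi_i^T\Big)=\sum_{k\le m}\frac{m!}{(m-k)!}\gamma_kt^k .$$

**Lemma 3.**

(i) $q_b(0)=\Phi(-b)$, and $q_b(N)=e^{-b^2/2}b^{N-1}m_N/(N-1)!$ for $N\ge1$.

(ii) For $x>0$, $\mathrm{po}(m;x)\le(2\mathrm ex)^{-1/2}$ and $|\mathrm{po}(m+1;x)-\mathrm{po}(m;x)|\le1/x$.

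(iii) If $b^2=N$, then $q_b(N)\ge(4\pi N)^{-1/2}$, with asymptotic equality. Also $|q_b(m+1)-q_b(m)|\le4/N$ for $m\ge1$.

**Lemma 4.** Fix $b$ and $R$. Suppose that for each $k$ the variables $(\hat T_N^k)_{N\ge0}$ and $\tilde T^k$ satisfy (2) with some $K^k$. If each of them converges in law as $k\to\infty$, then the limits satisfy (2) with some $K$.

#### 4.2.2 Proof of Theorem 1

**Proposition 1.** Let $\mathbb H=\mathbb R^d$. Suppose that $\ell$ and $F$ are smooth, that $\ell$ is constant near $0$, and that $\nabla^2F\succeq\varepsilon I$ for some $\varepsilon>0$. Subtract $\langle y,\beta\rangle$ from the objective (1), where $y$ has a density $\omega$ and is independent of the data. Then the resulting outputs satisfy (2).

*Proof.* Write $Y-\langle X,\beta\rangle=\langle z,w(\beta)\rangle$, where $z$ is standard Gaussian in $\mathbb R^{d+1}$ and $w(\beta)=w_0-W\beta$ is deterministic. Then $\|w(\beta)\|^2=R(\beta)>0$. In both problems $h(\beta)=H(w(\beta))$, with

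$$H(w)=\|Gw\|\qquad\text{or}\qquad H(w)=b\|w\|+\langle z,w\rangle .$$

The function $J=\ell\circ h+F$ is smooth and strongly convex, so $\nabla J$ is a diffeomorphism of $\mathbb R^d$. The minimizer solves $\nabla J(\beta)=y$. Let $T(\beta)$ be the triple $(\beta,r,u)$ evaluated at an arbitrary $\beta$. A change of variables and Tonelli's theorem give

$$\mathbb E\,\Psi(T)=\int_{\mathbb R^d}\mathbb E\Big[\Psi(T(\beta))\,\omega(\nabla J(\beta))\,\det\nabla^2J(\beta)\Big]d\beta.\tag{3}$$

The same formula holds if $\Psi$ also depends on $\nabla H$ at the minimizer. We compare the integrands at a fixed $\beta$, first for $N\ge1$.

Put $w=w(\beta)$, and define $e,P,v,a$ as in Lemma 1 for either choice of $H$. Both choices are positively homogeneous of degree one, so $H(w)=a\|w\|$. It follows that

$$T(\beta)=\big(\beta,\ H_+,\ H_+W^Tv\big),\qquad \nabla J(\beta)=\nabla F(\beta)-\ell'(H)W^Tv$$

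are *the same functions of $v$ in the two problems*. Let $\Theta(v)=\Psi(T(\beta))\,\omega(\nabla J(\beta))$. The Hessian is

$$\nabla^2J=A+\ell'(H)\,W^T(\nabla^2H)W,\qquad A=\nabla^2F+\ell''(H)W^Tvv^TW\succ0 .$$

Put $Q=\ell'(H)W^TPW/\|w\|\succeq0$. The matrices $A$ and $Q$ are also common functions of $v$. Let $\gamma_k(v)\ge0$ be the coefficients of $\det(A+tQ)$.

*The problem with $N$ subjects.* By Lemmas 1 and 2, the integrand in (3) is

$$\int_{a>0}\Theta(v)\,\phi_{d+1}(v)\,\frac{a^{N-1}}{m_N}\sum_{k\le N-1}\frac{(N-1)!}{(N-1-k)!}\,\gamma_k\,a^{-k}\,dv .$$

Multiply by $q_b(N)$, using Lemma 3(i) and

$$\phi_{d+1}(v)\exp(-b^2/2)=\phi_{d+1}(v-be)\exp(-ab).$$

The result is

$$\int_{a>0}\Theta(v)\,\phi_{d+1}(v-be)\sum_k\gamma_kb^k\ \mathrm{po}(N-1-k;\,ab)\,dv.\tag{4}$$

*The single-subject problem.* Here $v=be+z$ has density $\phi_{d+1}(v-be)$, and $\nabla^2H=bP/\|w\|$. Hence

$$\det\nabla^2J=\sum_k\gamma_kb^k,\qquad x(T(\beta))=a_+b .$$

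Define $K$ from the values of $(\beta,v)$ at the minimizer. If $a\le0$, set $K=0$. If $a>0$, set $K=k+1$ with conditional probability $\gamma_kb^k/\sum_i\gamma_ib^i$. For $N\ge1$, formula (3) expresses the right side of (2) as the integral of (4) over $\beta$. This proves (2) for $N\ge1$.

For $N=0$, only the event $a\le0$ contributes to the right side of (2). At each fixed $\beta$ it has probability $\Phi(-b)=q_b(0)$. On this event $T(\beta)=(\beta,0,0)$, $\nabla J=\nabla F$ and $\nabla^2J=\nabla^2F$, exactly as in the problem with no subjects. ∎

We now remove the extra hypotheses by three successive limits. Fix $\varepsilon>0$ and increasing finite-dimensional subspaces $\mathbb H_d$ with dense union. Replace $F$ by $F+\varepsilon\|\cdot\|^2$ and restrict (1) to $\mathbb H_d$.

1. Mollify the penalty at scale $\tau$. Mollify $\ell$ with a kernel supported in $[\tau,2\tau]$, so that it is constant on $(-\infty,\tau]$. Let $y$ be $\tau$ times a standard Gaussian vector. Proposition 1 applies. As $\tau\to0$, the convex objectives converge locally uniformly to a strongly convex limit, so their minimizers converge.
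2. Let $d\to\infty$. By continuity, the minimum over $\mathbb H_d$ tends to the minimum over $\mathbb H$. Strong convexity then gives convergence of the minimizers in norm.
3. Let $\varepsilon\to0$. The minimizers have norm at most that of the least-norm solution of (1), and all their weak limit points solve (1). They therefore converge to that solution weakly, and hence in norm.

For fixed data, $T(\beta)$ is continuous in $\beta$. On $\mathbb H_d$, its last component is replaced by its projection. Thus the outputs converge almost surely at each step, and Lemma 4 carries (2) through all three limits. ∎

#### 4.2.3 Proof of Theorem 2

(a) Apply (2) to $\Psi\varrho^{1/2}$. By Lemma 3,

$$\frac{\sqrt{x/N}\ \mathrm{po}(N-K;x)}{q_b(N)}\le\sqrt{2\pi/\mathrm e}<2 .$$

(b) Keep $b=\sqrt N$, and put $d_m=q_b(m)\,\mathbb P\big(x(\hat T_m)\le\delta N\big)$. With $\tilde x=x(\tilde T)$, Theorem 1 gives

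$$\sum_md_m=\mathbb P(\tilde\varrho\le\delta),\qquad d_m=q_b(m)-\mathbb E\big[1\{\tilde x>\delta N\}\,\mathrm{po}(m-K;\tilde x)\big].$$

By Lemma 3, $|d_{m+1}-d_m|\le5/(\delta N)$ for $m\ge1$. Therefore

$$\mathbb P(\tilde\varrho\le\delta)\ge\sum_{i\ge0}\Big(d_N-\frac{5i}{\delta N}\Big)_+\ge\frac{\delta Nd_N^2}{10}.$$

It follows that

$$\mathbb P(\hat\varrho\le\delta)=\frac{d_N}{q_b(N)}\le\sqrt{40\pi\,\mathbb P(\tilde\varrho\le\delta)/\delta},$$

and $40\pi<144$. On the event $\hat\varrho>\delta$, use (a).

(c) One implication follows from (b). For the other, let $V$ be conditionally Poisson with mean $\tilde x$, given $(\tilde T,K)$. By (2), $K+V$ has the law of $\mathsf N$, so $K+V=N+O_P(\sqrt N)$.

Since $K\ge0$, this forces $\tilde x\le2N$ with probability tending to one. Then $V=\tilde x+O_P(\sqrt N)$, and so $N-K=\tilde x+O_P(\sqrt N)$. By (NI) and Stirling's formula, $\sqrt N\,\mathrm{po}(N-K;\tilde x)$ is bounded away from zero in probability. As $\sqrt Nq_b(N)$ is bounded, (2) shows that $\mathbb P(\hat T\in E_N)\to0$ implies $\mathbb P(\tilde T\in E_N)\to0$. ∎

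Theorem 1 also gives joint normality of all coordinates of the debiased estimate, with no sparsity assumption.

**Corollary 1.** Suppose $X$ has an invertible covariance matrix $\Sigma_X$, and let $\beta^*$ minimize $R$. Let $T=(\hat\beta,r,u)$ be the FuSSO output on $\mathsf N$ subjects. The law of

$$\frac b{\sqrt{R(\hat\beta)}}\Big(\hat\beta+\frac{\Sigma_X^{-1}u}{x(T)}-\beta^*\Big),$$

defined arbitrarily when $r=0$, is within $\Phi(-b)$ of $\mathcal N(0,\Sigma_X^{-1})$ in total variation.

*Proof.* In the single-subject problem, $u=r\big(X-b\Sigma_X(\tilde\beta-\beta^*)/\sqrt{R(\tilde\beta)}\big)$. So the displayed vector equals $\Sigma_X^{-1}X$ whenever $r>0$. If $r=0$, optimality gives $\tilde\beta=0$, and hence $\tilde h_b(0)\le0$. This event has probability $\Phi(-b)$. ∎

### 4.3 Sparsistency

#### 4.3.1 Arbitrary dependence

When $\tilde\varrho>0$, the optimality condition for the single-subject FuSSO says that $\tilde\beta$ minimizes

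$$\tfrac12R(\beta)-\langle y,\beta\rangle+\lambda'\,\Omega(\beta)\tag{5}$$

with $y=\sqrt{R(\tilde\beta)/N}\,X$ and $\lambda'=\lambda/\tilde\varrho$. This is the population problem with a linear perturbation. No sample covariance appears in it.

**Theorem 3.** Consider the FuSSO with $\sigma_Y^2/\sigma^2=o(N)$. Suppose that for some constant $\theta>0$,

$$\mathbb P\Big(\sigma_Y\max_j\|X_j\|>\theta\lambda\sqrt N\Big)\to0.\tag{6}$$

Then (NI) holds, and

$$\mathbb P(\hat S=S)\to1\quad\Longleftrightarrow\quad\mathbb P(\tilde S=S)\to1 .$$

In particular, suppose that $\theta<1/4$, and that every minimizer of (5) has support $S$ whenever $|\lambda'-\lambda|\le2\theta\lambda$ and $\max_j\|y_j\|\le2\theta\lambda$. Then the FuSSO is sparsistent.

If $\mathbb E\|X_j\|^2$ is uniformly bounded and $p\to\infty$, then (6) holds for some $\theta$ whenever $\lambda\ge c\,\sigma_Y\sqrt{\log p/N}$, for any fixed $c>0$.

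*Proof.* Let $r=\tilde h(\tilde\beta)_+$. Optimality and the convexity of $\tilde h$ give

$$N\lambda\,\Omega(\tilde\beta)=-r\,\langle\nabla\tilde h(\tilde\beta),\tilde\beta\rangle\le r\,\tilde h(0)_+ .$$

Also $\tilde h(0)=(1+o_P(1))\sigma_Y\sqrt N$. Hence, with probability tending to one,

$$\Big|\tilde h(\tilde\beta)-\sqrt{NR(\tilde\beta)}\Big|\le|Y|+\max_j\|X_j\|\,\Omega(\tilde\beta)\le|Y|+(\theta+o_P(1))\,r .$$

Since $|Y|=o_P(\sigma\sqrt N)$, we obtain $\tilde\varrho\ge1/(1+\theta)-o_P(1)$ and $|1/\tilde\varrho-1|\le\theta+o_P(1)$. This proves (NI), and Theorem 2(c) gives the equivalence.

Comparison with $\beta=0$ gives $r\le\tilde h(0)_+$, so $\sqrt{R(\tilde\beta)}\le(1+\theta+o_P(1))\sigma_Y$. If $\theta<1/4$, the $y$ and $\lambda'$ of (5) therefore satisfy the stated bounds with probability tending to one. ∎

#### 4.3.2 Independent functions

Now let $X_1,\dots,X_p$ be i.i.d. with an injective covariance operator $\Sigma$. Suppose $\mathbb E[Y\mid X]=\sum_j\langle X_j,\beta_j^*\rangle$, where $\beta^*_j\ne0$ exactly for $j\in S$, and $1\le s\le p/2$. Put $c_j=\mathbb E[YX_j]=\Sigma\beta_j^*$.

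We study the scaled FuSSO at a deterministic level $\kappa>0$. For $t>0$, define the denoising problem for one function,

$$\eta_j(t)=\arg\min_\beta\ \frac t2\|\Sigma^{1/2}(\beta-\beta_j^*)\|^2-\langle X_j,\beta\rangle+\kappa\|\beta\| .$$

The objective is strictly convex. It is coercive because $X_j$ lies within $\kappa/2$ of the range of $\Sigma^{1/2}$. Moreover,

$$\eta_j(t)=0\iff\|tc_j+X_j\|\le\kappa.\tag{7}$$

Call $\kappa$ *admissible* if $p\,\mathbb P(\|X_1\|>\kappa)\to0$. In that case let $t_*$ be the smallest positive solution of

$$\sum_{j\in S}\mathbb P\big(\|tc_j+X_j\|\le\kappa\big)=\tfrac12,$$

and set

$$D(t)=t\Big(\sigma^2+\sum_{j\in S}\|\Sigma^{1/2}(\eta_j(t)-\beta_j^*)\|^2\Big)^{1/2},\qquad N_*=\mathbb E\,D(t_*)^2 .$$

Thus $1/t_*$ is the largest noise level at which denoising keeps every relevant function. The number $N_*$ is the prediction risk at that level divided by the squared noise level.

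**Theorem 4.** Assume (NI). If $\kappa$ is not admissible, the scaled FuSSO is not sparsistent. If $\kappa$ is admissible, then

$$\mathbb P(\hat S=S)\to\begin{cases}1&\text{if }\liminf N/N_*>1,\\[2pt]0&\text{if }\limsup N/N_*<1.\end{cases}$$

Let $\mathcal G$ be the event $\max_j\|X_j\|<\kappa$. On $\mathcal G$, for $j\in S$, let $t_j$ be the positive solution of $\|tc_j+X_j\|=\kappa$.

**Lemma 5.** $D(t)$ is nondecreasing, $D(t)/t$ is nonincreasing, and $\operatorname{Var}D(t)\le1$.

**Lemma 6.** If $\kappa$ is admissible, then $\mathbb P(\mathcal G)\to1$ and $\max_{j\in S}t_j/t_*\to1$ in probability.

*Proof of Theorem 4.* By Theorem 2(c), it suffices to prove the claims for $\tilde S$. By (NI), we may work on the event $\tilde h(\tilde\beta)>0$. There the optimality condition reads

$$\tilde\beta_j=\eta_j(\tilde t)\ \text{ for all }j,\qquad \tilde t=\sqrt{N/R(\tilde\beta)}.\tag{8}$$

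By (7), an index $j\notin S$ is selected exactly when $\|X_j\|>\kappa$. There are at least $p/2$ such independent events, so admissibility is necessary.

Let $\kappa$ be admissible. On $\mathcal G$ we have $D(\tilde t)=\sqrt N$, and $\tilde S=S$ exactly when $\tilde t>\max_{j\in S}t_j$. By Lemma 5, $D(t_*)=\sqrt{N_*}+O_P(1)$.

If $\liminf N/N_*>1$, choose a small fixed $\varepsilon>0$. With probability tending to one,

$$D((1+\varepsilon)t_*)\le(1+\varepsilon)D(t_*)<\sqrt N,$$

so $\tilde t>(1+\varepsilon)t_*$. If $\limsup N/N_*<1$, then in the same way

$$D((1-\varepsilon)t_*)\ge(1-\varepsilon)D(t_*)>\sqrt N,$$

so $\tilde t<(1-\varepsilon)t_*$. Lemma 6 concludes both cases. ∎

## 5 Examples

We verify (NI) and evaluate $N_*$ in two cases of Section 4.3.2. In both, $p\to\infty$ and $\log s=o(\log p)$. Let $\mu$ be the largest eigenvalue of $\Sigma$, and put $\nu=\log(p\log p)$. The level

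$$\kappa_p^2=\operatorname{tr}\Sigma+2\sqrt{\nu\operatorname{tr}\Sigma^2}+2\mu\nu$$

is admissible, because $\mathbb P(\|X_1\|>\kappa_p)\le e^{-\nu}$ by [18, Lemma 1].

### 5.1 Square-Integrable Functions

Let $\lambda_0=\min_{j\in S}\|c_j\|$, and let $\beta^0$ minimize the population criterion $\frac12R+\lambda_0\Omega$.

**Proposition 2.** Suppose that $\operatorname{tr}\Sigma=o(\mu\log p)$ and that $\sigma_Y/\sigma$ is bounded. For every admissible $\kappa$, (NI) holds and $N_*\sim\kappa^2R(\beta^0)/\lambda_0^2$. The asymptotically smallest threshold is attained at $\kappa_p$, and equals

$$N_*\sim\frac{2\mu\,R(\beta^0)}{\lambda_0^2}\,\log p .$$

The trace condition allows infinitely many nonzero eigenvalues. For noisy grid data with $M<n$, Bessel's inequality bounds $\operatorname{tr}\Sigma$ by the largest variance of a single measurement, whatever the values of $M$ and $n$. For standard Gaussian scalar covariates the formula becomes $2(s+\sigma^2/\beta_{\min}^2)\log p$, in agreement with [26].

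### 5.2 Whitened Coefficients

Let $\rho_j=\|\beta_j^*\|$ and $\rho=\min_{j\in S}\rho_j$.

**Proposition 3.** Suppose $\Sigma=I_M$, $M/\log p\to\infty$, $\kappa=\kappa_p$ and $N\ge2s$. Then (NI) holds, at every signal-to-noise ratio, and

$$N_*\sim2\sqrt{M\log p}\ \frac{\sigma^2}{\rho^2}+2M\sum_{j\in S}\left[1-\Big(1+2\sqrt{\frac{\log p}M}\ \frac{\rho_j^2}{\rho^2}\Big)^{-1/2}\right].$$

The weakest relevant function costs $2\sqrt{M\log p}$ subjects, which is the scale of selection in the sequence model [9]. A very strong one costs $2M$, as in noiseless recovery of large blocks [12]. If the strengths are equal and $\sigma^2=O(s\rho^2)$, then

$$N_*\asymp s\sqrt{M\log p}=o(sM).$$

In this case the scaled FuSSO selects exactly the right functions with a vanishing number of subjects per active coefficient.

## 6 Conclusion

For Gaussian data, the FuSSO on a slightly randomized number of subjects has exactly the law of a single-subject problem. At a fixed sample size and away from interpolation, the two problems have the same asymptotically negligible events. This characterizes sparsistency without an eigenvalue condition, and gives the sharp threshold for independent functions. The identity concerns one tuning value at a time. It does not describe the joint law along the regularization path, and we make no claim for non-Gaussian covariates.

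## Supplemental Materials

### Lemmata

**Proof of Lemma 1.** Write $Ge=a\vartheta$, where $a\sim\chi_N$ and $\|\vartheta\|=1$. Then

$$v=G^T\vartheta=ae+PG^T\vartheta,\qquad\nabla^2H(w)=\frac{PG^T(I-\vartheta\vartheta^T)GP}{a\|w\|}.$$

The matrix $GP$ is independent of $Ge$. Condition on $Ge$ and complete $\vartheta$ to an orthonormal basis of $\mathbb R^N$. Applying $PG^T$ to this basis gives $N$ independent $\mathcal N(0,P)$ vectors. The first is $v-ae$, and the others are the $\xi_i$. Finally, $\chi_N$ has density $a^{N-1}\phi_1(a)/m_N$ on $(0,\infty)$. ∎

**Proof of Lemma 2.** After conjugating by $A^{-1/2}$ and rotating, we may take $A=I$ and $Q$ diagonal. Then $\gamma_k=\sum_{|U|=k}\prod_{i\in U}Q_{ii}\ge0$. Let $B$ have columns $\xi_i$. By the Cauchy–Binet formula,

$$\det(I+tBB^T)=\sum_kt^k\sum_{|U|=|V|=k}(\det B_{UV})^2 .$$

Each squared minor has expectation $k!\prod_{i\in U}Q_{ii}$, and there are $\binom mk$ choices of $V$. ∎

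**Proof of Lemma 3.** (i) The value $q_b(0)$ is immediate. For $N\ge1$,

$$q_b(N)=\int_0^\infty\phi_1(a-b)\,\mathrm{po}(N-1;ab)\,da,\tag{9}$$

and $\phi_1(a-b)e^{-ab}=\phi_1(a)e^{-b^2/2}$.

(ii) The function $\Lambda(y)=y^ye^{-y}/\Gamma(y+\frac12)$ decreases to $(2\pi)^{-1/2}$. This follows from Stirling's formula and the classical inequality $(\log\Gamma)'(y+\frac12)>\log y$. Maximizing over $x$ gives, for $m\ge0$,

$$\sqrt x\,\mathrm{po}(m;x)\le\Lambda(m+\tfrac12)\le\Lambda(\tfrac12)=(2\mathrm e)^{-1/2}.$$

By Fourier inversion, the difference of consecutive Poisson probabilities is at most

$$\frac1{2\pi}\int_{-\pi}^\pi|t|\,e^{-2xt^2/\pi^2}dt\le\frac\pi{4x}.$$

(iii) Part (i) and the duplication formula give $q_{\sqrt N}(N)=\Lambda(N/2)/\sqrt{2N}$, which proves the first claim. For the second, split (9) at $a=b/2$. By (ii), the difference is at most $2/N+\Phi(-b/2)\le4/N$. ∎

**Proof of Lemma 4.** Taking $\Psi=1$ in (2) shows that $K^k$ plus a nonnegative variable has the law of $\mathsf N$. So the pairs $(\tilde T^k,K^k)$ are tight, and a subsequence converges in law. The function $(T,K)\mapsto\mathrm{po}(N-K;x(T))$ is bounded and continuous. Hence (2) passes to the limit for bounded continuous $\Psi$. Such functions determine finite Borel measures on a metric space. ∎

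**Proof of Lemma 5.** Put $w_t=\big(\sigma,(\Sigma^{1/2}(\eta_j(t)-\beta_j^*))_{j\in S}\big)$, so that $D(t)=t\|w_t\|$. For $t<t'$, monotonicity of the subdifferential of the norm gives $\langle tw_t-t'w_{t'},w_t-w_{t'}\rangle\le0$. By the Cauchy–Schwarz inequality,

$$\big(t\|w_t\|-t'\|w_{t'}\|\big)\big(\|w_t\|-\|w_{t'}\|\big)\le0 .$$

This forces $\|w_{t'}\|\le\|w_t\|$ and $t\|w_t\|\le t'\|w_{t'}\|$.

Next fix $t$, shift each $X_j$ by $\Sigma^{1/2}z_j$, and call the new vector $w'$. The same monotonicity gives $t\|w_t-w'\|^2\le\|z\|\,\|w_t-w'\|$. Thus $D(t)$ is 1-Lipschitz along the Cameron–Martin space. By the Gaussian Poincaré inequality [7], such a function has variance at most one. ∎

**Proof of Lemma 6.** Admissibility gives $\mathbb P(\mathcal G)\to1$. Ehrhard's inequality [7, 13] states that $\Phi^{-1}$ of a Gaussian measure is concave under Minkowski averages of convex sets. Hence

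$$\zeta_j(t)=\Phi^{-1}\big(\mathbb P(\|tc_j+X_j\|\le\kappa)\big)$$

is concave. It is finite, hence continuous, and tends to $-\infty$. Also $\zeta_j(0)=L\to\infty$, with $L$ independent of $j$. So $t_*$ exists eventually. Put $z_j=\zeta_j(t_*)$. Then $\sum_j\Phi(z_j)=\frac12$, and therefore $z_j\le0$.

Fix $\varepsilon\in(0,1)$ and let $y=\varepsilon L$. Concavity gives

$$\zeta_j((1+\varepsilon)t_*)\le z_j-y,\qquad\zeta_j((1-\varepsilon)t_*)\ge z_j+y .$$

For $z\le0$ and $y\ge0$ we have $\Phi(z-y)\le e^{-y^2/2}\Phi(z)$. Consequently,

$$\mathbb P\big(\mathcal G,\ \max_jt_j\ge(1+\varepsilon)t_*\big)\le\tfrac12e^{-y^2/2}\to0 .$$

By independence,

$$\mathbb P\big(\mathcal G,\ \max_jt_j<(1-\varepsilon)t_*\big)\le\prod_j\big(1-\Phi(z_j+y)\big).$$

If some $z_j\ge-y/2$, the product is at most $\Phi(-y/2)$. Otherwise $\Phi(z_j+y)\ge\Phi(z_j+y/2)\ge e^{y^2/8}\Phi(z_j)$ for every $j$, and the product is at most $\exp(-e^{y^2/8}/2)$. Both bounds tend to zero. ∎

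### Proofs for the Examples

On $\mathcal G$, the function $\tilde h+\kappa\Omega$ is coercive and strictly convex. Its minimizer $\bar\beta$ satisfies (8), with $\bar t=\sqrt{N/R(\bar\beta)}$, and vanishes off $S$. If $\tilde h(\bar\beta)>0$, then $\bar\beta$ is also the unique minimizer of $\tilde h_++\kappa\Omega$. To verify (NI), it therefore suffices to bound $\tilde h(\bar\beta)/\sqrt{NR(\bar\beta)}$ from below.

**Proof of Proposition 2.** Projecting on the top eigenvector shows that admissibility requires $\kappa^2\ge(2-o(1))\mu\log p$. The trace condition gives $\kappa_p^2\sim2\mu\log p$. By Gaussian concentration,

$$\max_{j\in S}\|X_j\|\le\sqrt{\operatorname{tr}\Sigma}+O_P\big(\sqrt{\mu\log2s}\big)=o_P(\kappa).$$

Comparing $\bar\beta$ with $0$ gives $(1-o_P(1))\kappa\,\Omega(\bar\beta)\le\sigma_Y\sqrt N$. Thus $Y-\langle X,\bar\beta\rangle=o_P(\sigma\sqrt N)$, and $\tilde\varrho\to1$ in probability.

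Uniformly over $j\in S$, $t_j=(1+o_P(1))\kappa/\|c_j\|$. Lemma 6 then gives $t_*\sim\kappa/\lambda_0$.

Let $\eta=(\eta_j(t_*))_{j\in S}$. Among vectors supported on $S$, it minimizes $\frac12R$ plus a penalty that is uniformly $(1+o_P(1))\lambda_0\Omega$. The vector $\beta^0$ is also supported on $S$. With $J=\frac12R+\lambda_0\Omega$, we have $J(\beta^0)\le\sigma_Y^2/2$, and so

$$\tfrac12\sum_{j\in S}\|\Sigma^{1/2}(\eta_j-\beta_j^0)\|^2\le J(\eta)-J(\beta^0)=o_P(\sigma_Y^2).$$

Hence $D(t_*)=(1+o_P(1))\,\kappa\sqrt{R(\beta^0)}/\lambda_0$. This tends to infinity, since $\lambda_0^2\le\mu\sigma_Y^2$. Now use $D(t_*)=\sqrt{N_*}+O_P(1)$. ∎

**Proof of Proposition 3.** For $j\in S$, let $z_j$ be the coordinate of $X_j$ along $\beta_j^*$, and let $X_j^\perp$ be the remaining component. Write $Y=\langle X,\beta^*\rangle+\sigma z_0$. If $\Pi$ is the projection on the ball of radius $\kappa$, then

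$$\Delta_j(t):=t(\eta_j(t)-\beta_j^*)=X_j-\Pi(t\beta_j^*+X_j).$$

On $\mathcal G$ we have $\|X_j-\Delta_j\|\ge\|X_j^\perp\|$, so $2\langle X_j,\Delta_j\rangle\le\|\Delta_j\|^2+z_j^2$. At $t=\bar t$ we have $N=\bar t^{\,2}\sigma^2+\sum_j\|\Delta_j\|^2$. Therefore

$$\bar t\,\tilde h(\bar\beta)=N+\bar t\sigma z_0-\sum_{j\in S}\langle X_j,\Delta_j\rangle\ge\frac12\Big(N-z_0^2-\sum_{j\in S}z_j^2\Big).$$

Since $N\ge2s$, this exceeds $N/5$ with probability tending to one. This proves (NI).

Uniformly over $j\in S$,

$$z_j=O_P\big(\sqrt{\log2s}\big),\qquad\|X_j^\perp\|^2=M+O_P\big(\sqrt{M\log2s}\big).$$

Also $\kappa^2=M+(2+o(1))\sqrt{M\log p}$. The equation $(t_j\rho_j+z_j)^2=\kappa^2-\|X_j^\perp\|^2$ and Lemma 6 now give $t_*^2\rho^2\sim2\sqrt{M\log p}$.

The vector $\Delta_j(t_*)$ is a 1-Lipschitz function of $X_j$. Replacing $X_j$ by $\kappa X_j^\perp/\|X_j^\perp\|$ therefore moves it by $O_P(\sqrt{\log p})$, uniformly in $j\in S$. After this replacement its squared norm is exactly

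$$2\kappa^2\Big[1-\big(1+t_*^2\rho_j^2/\kappa^2\big)^{-1/2}\Big].$$

This is at least a constant times $\sqrt{M\log p}$, which dominates $\log p$. So the replacement changes each $\|\Delta_j(t_*)\|^2$ by a factor $1+o_P(1)$, uniformly. Substituting in $D(t_*)^2=t_*^2\sigma^2+\sum_j\|\Delta_j(t_*)\|^2$, and using $\kappa^2\sim M$ and $D(t_*)=\sqrt{N_*}+O_P(1)$, gives the stated formula. ∎
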